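\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb,amsmath,amsfonts,amsthm,hyperref}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\sd}{\triangle}
\newcommand{\rel}{t_{\mathrm{rel}}}
\newcommand{\tint}{\tau_{\mathrm{int}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Nearly linear autocorrelation times for the critical Ising worm algorithm above five dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

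\begin{abstract}
We study the Prokofiev-Svistunov (or \emph{worm}) algorithm for the zero-field nearest-neighbour Ising ferromagnet on $n=L^d$ sites,
uniformly in $\beta_c/2\le\beta\le\beta_c$. On tori of even side with $d\ge6$, we prove that every observable whose range exceeds its
standard deviation by at most a polynomial factor has integrated autocorrelation time $O(n\log^6n)$. This includes the critical point,
and is optimal up to the logarithm. If $\beta\le\beta_c-L^{-2}$, the same holds for $d=5$, and the relaxation time itself is
$O(n\log^4n)$ for $d=6$ and $\Theta(n)$ for $d\ge7$. On boxes with free boundary, a variant with a power-law weight between the ends of
the worm has relaxation time $O(n^{4/3}\log n)$ for $d=3$, $O(n\log n)$ for $d=4$, and $\Theta(n)$ for $d\ge5$, up to and including
$\beta_c$.
\end{abstract}
\maketitle

The cost of a Monte Carlo simulation near a phase transition is governed by critical slowing down. The number of sweeps needed to
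decorrelate typically grows like $\xi^z$, where $\xi$ is the correlation length, or like $L^z$ in a critical system of side $L$. The
Swendsen-Wang~\cite{SW}, Sweeny~\cite{Sweeny} and Prokofiev-Svistunov (PS)~\cite{PS} algorithms are valued because their measured
exponents $z$ are small. The PS algorithm is a striking case, since it changes only one edge at a time, and only at the ends of a single
worm. Its critical dynamics, and that of its variants, has been measured in two and three dimensions~\cite{DGS,Wolff} and in higher
dimensions~\cite{Lifted,Suwa}.

Rigorous results are far from these measurements. Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT1,CGHT2} proved that the PS
algorithm for the Ising model mixes in polynomial time on every finite connected graph. On a lattice with $n$ sites, their bound on the
relaxation time is $O(n^7)$ in~\cite{CGHT1} and $O(n^5)$ in~\cite{CGHT2}, whereas $z=0$ corresponds to order $n$. They asked
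in~\cite{CGHT1} for the true asymptotics near criticality, singling out $\ZZ_L^3$.

Their method has since been adapted to weighted worms~\cite{GoldbergJerrum}, to decoding~\cite{TBP}, and by Guo and
Jerrum~\cite{GuoJerrum} to the Sweeny and Swendsen-Wang algorithms. Feng, Guo and Zhang~\cite{FGZ} recently obtained a mixing bound for
the Sweeny algorithm which is $O(n^2\log n)$ on lattices. Nearly linear sampling is known up to the tree uniqueness
threshold~\cite{Miao}, which on $\ZZ^d$ lies strictly inside the high-temperature phase. For critical single-spin dynamics, polynomial
bounds are known when $d=2$~\cite{LubetzkySly} and when $d\ge5$~\cite{BD}.

In this Letter we show that on tori of dimension $d\ge6$, at the critical point, the PS algorithm decorrelates every polynomially bounded
observable within a polylogarithmic number of sweeps. For $d\ge7$ and $\beta\le\beta_c-L^{-2}$, which allows $\xi$ to be of order $L$, its
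relaxation time is a bounded number of sweeps. We know of no earlier proof that a dynamic critical exponent of the algorithm vanishes on a
lattice. The question on $\ZZ_L^3$ remains open. However, we prove that a reweighted worm, of the kind used in~\cite{Wolff}, has $z\le1$
on critical boxes in three dimensions, and $z=0$ in four or more.

For a lazy reversible chain with transition matrix $P$ and stationary distribution $\pi$, let $\sE(f)=\la f,(I-P)f\ra_\pi$. The
\emph{relaxation time}, and the \emph{integrated autocorrelation time} of a nonconstant observable $f$, are
$$
\rel:=\max_f\frac{\var_\pi f}{\sE(f)},\qquad
\tint(f):=\frac12+\sum_{j\ge1}\frac{\mathrm{cov}_\pi(f,P^jf)}{\var_\pi f}.
$$
Both are measured in single steps, and $\var_\pi f/2\sE(f)\le\tint(f)\le\rel$.

Let $G=(V,E)$ be either the torus $\ZZ_L^d$ with $L$ even, or the box $\{1,\dots,L\}^d$. Here $L\ge4$, $d\ge3$ and $n=L^d$. Let $\beta_c$
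be the critical point of $\ZZ^d$, and set $x=\tanh\beta$. For $A\subseteq E$, let $\partial A$ be its set of odd vertices, and define
$$
\C_{uw}:=\{A\subseteq E:\partial A=\{u\}\sd\{w\}\},\qquad \C_0:=\C_{uu},\qquad
\lambda(A):=\frac{x^{|A|}}{Z(E)},\qquad Z(E):=\sum_{A\in\C_0}x^{|A|}.
$$
By the high-temperature expansion, $g(u,w):=\la\sigma_u\sigma_w\ra=\lambda(\C_{uw})$. On the torus we write $\chi=\sum_wg(u,w)$.

Given a symmetric weight $\rho(u,w)>0$, the algorithm acts on $\worm=\bigcup_{u,w}\C_{uw}$ as follows. We call $u$ the \emph{tail} and
$w$ the \emph{head}.
\begin{algorithm}[PS algorithm with weight $\rho$]\hspace{\fill}
\label{alg}
\begin{algorithmic}
\STATE Pick uniformly an ordered pair $(u,w)$ such that $A\in\C_{uw}$
\STATE Pick uniformly one of the $2d$ lattice directions
\IF{this direction leads from $w$ to some $w'\in V$}
\STATE Move to $A'=A\sd ww'$ with probability $\frac12\min\bigl(1,\,x^{|A'|-|A|}\rho(u,w')/\rho(u,w)\bigr)$
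\ENDIF
\end{algorithmic}
\end{algorithm}
\noindent It is reversible with respect to
$$
\pi(A)=\frac{\lambda(A)}{N}\sum_{(u,w):\,A\in\C_{uw}}\rho(u,w),\qquad N:=\sum_{u,w}\rho(u,w)g(u,w).
$$
On the torus with $\rho\equiv1$ it is exactly the chain of~\cite{CGHT1,CGHT2}.

We can now state our results. Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and, where it
appears, on the exponent $p$. We write $\la u-w\ra$ for one plus the graph distance from $u$ to $w$.

\begin{theorem}\label{thm:int}
Let $G=\ZZ_L^d$ with $L$ even, let $\rho\equiv1$, and let $\beta_c/2\le\beta\le\beta_c$. Assume that $d\ge6$, or that $d=5$ and
$\beta\le\beta_c-L^{-2}$. For every $p>0$, each nonconstant $f:\worm\to\mathbb{R}$ with $\max|f-\pi f|\le n^p\sqrt{\var_\pi f}$ satisfies
$$
\tint(f)\le C\,n\log^6n .
$$
The number of occupied edges, $f(A)=|A|$, satisfies $\tint(f)\ge c\,n$.
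\end{theorem}

\begin{theorem}\label{thm:rel}
Let $G=\ZZ_L^d$ with $L$ even, let $\rho\equiv1$, and let $\beta_c/2\le\beta\le\beta_c-L^{-2}$. Then
$$
c\,n\le\rel\le C\begin{cases}n\log^4n,&d=6,\\ n,&d\ge7.\end{cases}
$$
\end{theorem}

\begin{theorem}\label{thm:box}
Let $G=\{1,\dots,L\}^d$, let $\rho(u,w)=\la u-w\ra^{2-d}$, and let $\beta_c/2\le\beta\le\beta_c$. Then
$$
c\,n\le\rel\le C\begin{cases}n^{4/3}\log n,&d=3,\\ n\log n,&d=4,\\ n,&d\ge5.\end{cases}
$$
\end{theorem}

The hypothesis on $f$ in Theorem~\ref{thm:int} holds for $|A|$, and for the indicator of $\C_0$, which estimates $1/\chi$. In particular,
the dynamic exponent of $|A|$ at $\beta_c$ is exactly zero when $d\ge6$.

The lower bounds follow from the Li-Sokal argument~\cite{LiSokal,DGS}. Choose $cn$ edge-disjoint copies of the graph formed by two
adjacent plaquettes, and condition on $A$ up to flips of cycles within these copies. The copies are then independent, and each has four
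states of comparable probability. A copy consists of three paths of odd length, so flipping one path changes $|A|$ by an odd number. Three
odd numbers cannot cancel in pairs, so $|A|$ is not constant on the four states. Hence $\var_\pi|A|\ge cn$, while $\sE(|A|)\le1/2$.

For the upper bounds, we compare $A$ with an independent even subgraph, and regard each cluster formed by the two as a bit which the head
can flip. With the weight $\rho$ of Theorem~\ref{thm:box}, every bit can be assigned a short worm of its own. With $\rho\equiv1$ the worm
rarely closes, and one long worm must flip all the bits. The chain then resembles a lamplighter walk, whose relaxation time is a hitting
time~\cite{PeresRevelle}. We exploit this by commuting the bit flips with the dynamics, in the spirit of the Bochner
method~\cite{BCDP}.

We begin with the comparison. A \emph{pair configuration} is a triple $(A,B,M)$ with $A\cup B\subseteq M\subseteq E$. Its weight is
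\begin{equation}
\Lambda(A,B,M):=\lambda(A)\lambda(B)\,x^{2|M\setminus(A\cup B)|}(1-x^2)^{|E\setminus M|}
=\frac{x^{2|M|-|A\sd B|}(1-x^2)^{|E\setminus M|}}{Z(E)^2}.
\label{Lambda}
\end{equation}
The first expression shows that $\sum_M\Lambda=\lambda(A)\lambda(B)$. The second shows that $\Lambda$ is invariant under \emph{switching},
$(A,B)\mapsto(A\sd S,B\sd S)$ with $S\subseteq M$. This is the switching lemma for random currents~\cite{GHS,Aizenman}, written for
high-temperature graphs. It plays the role of the encodings in~\cite{JS,CGHT1} and of the two-replica argument in~\cite{FGZ}. We write
$\Lambda_{uw}[\,\cdot\,]$ for the $\Lambda$-weighted sum over pair configurations with $A\in\C_{uw}$ and $B\in\C_0$.

A \emph{cluster} is a component $K$ of $(V,M)$. Let $|K|$ be its number of vertices, and let $K(v)$ be the cluster of $v$. Let $X_K$
consist of the edges of $A\sd B$ in $K$, and put $A^K=A\sd X_K$. Switching by $X_K$ exchanges $A$ and $B$ on $K$. We call $K$
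\emph{closed} if it contains no odd vertex of $A$. Under $\Lambda_{uw}$, all clusters are closed, except for $K(w)\ni u$ when $u\ne w$.

For $f:\worm\to\mathbb{R}$, define
$$
|\nabla f|^2(w,A):=\sum_{e\ni w}[f(A\sd e)-f(A)]^2,\qquad D(u,w):=\sum_{A\in\C_{uw}}\lambda(A)|\nabla f|^2(w,A).
$$
For both of our choices of $\rho$,
\begin{equation}
N\sE(f)\asymp D:=\sum_{u,w}\rho(u,w)D(u,w).
\label{dirichlet}
\end{equation}

Our first lemma flips an arbitrary subset of a cluster while moving the head only along geodesics. The weights $\psi$ are a length
function in the sense of~\cite{Kahale}.

\begin{lemma}\label{lem:flip}
Let $K$ be a connected subgraph of $G$, let $v\in K$, and let $A\in\C_{uv}$. For $y\in K$, let $\sS_y$ be the family of edge sets $S$ of
$K$ with $\partial S=\{v\}\sd\{y\}$. Suppose that $\psi>0$ and $\sum_{j=1}^{|K|}1/\psi(j)\le1$. Then for every $z\in K$ and $X\in\sS_z$,
$$
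\avg_{S\in\sS_v}[f(A\sd S)-f(A\sd S\sd X)]^2\le9\sum_{y\in K}\psi\bigl(1+\dist_K(v,y)\bigr)\avg_{S\in\sS_y}|\nabla f|^2(y,A\sd S).
$$
\end{lemma}
\begin{proof}
Call the sum on the right $Y$. Fix a breadth-first spanning tree of $K$ rooted at $v$, and let $T_y$ be its path from $v$ to $y$. On the
group $\sS_v$, with uniform measure, define $F_y(S)=f(A\sd S\sd T_y)$. For an edge $e=yy'$ of $K$, let $O_e=T_y\sd e\sd T_{y'}$. These
sets generate $\sS_v$, and $O_e$ is empty for tree edges. The function $S\mapsto f(A\sd S\sd T_y\sd e)-F_y(S)$ has Fourier coefficient
$$
\Delta_{y,e}(\eta)=\eta(O_e)\widehat F_{y'}(\eta)-\widehat F_y(\eta)
$$
at the character $\eta$. Put $Y_\eta=\sum_y\psi(1+\dist_K(v,y))\sum_{e\ni y}\Delta_{y,e}(\eta)^2$, with $e$ ranging over edges of $K$.
Parseval's identity gives $\sum_\eta Y_\eta\le Y$.

If $\eta$ is nontrivial, then $\eta(O_e)=-1$ for some $e=yy'$. Write
$$
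2\widehat F_v(\eta)=\bigl[(\widehat F_v-\widehat F_y)+(\widehat F_y+\widehat F_{y'})\bigr](\eta)+\bigl[\widehat F_v-\widehat F_{y'}\bigr](\eta).
$$
Up to sign, each bracket is a sum of terms $\Delta(\eta)$ based at vertices of distinct depths. By Cauchy-Schwarz each is at most
$\sqrt{Y_\eta}$ in absolute value. Summing over $\eta$ gives $\var F_v\le Y$. Cauchy-Schwarz along $T_z$ also gives
$\|F_v-F_z\|_2\le\sqrt Y$. Finally, $X=T_z\sd O$ for some $O\in\sS_v$, and
$\|F_v-F_z(\cdot\sd O)\|_2\le2\sqrt{\var F_v}+\|F_v-F_z\|_2\le3\sqrt Y$.
\end{proof}

Now fix an increasing $\psi$ with $\sum_{j\le n}1/\psi(j)\le1$. Unless stated otherwise, $\psi(j)=(1+\log n)j$. Define
$$
k(v,y):=\sum_{B\in\C_{vy}}\lambda(B)\,\psi\bigl(1+\dist_B(v,y)\bigr).
$$
Let $k_s(v,y)$ be the same sum restricted to those $B$ in which the component of $v$ has at most $s$ vertices.

We apply Lemma~\ref{lem:flip} under $\Lambda_{uv}$, with $K=K(v)$ and $X=X_K$. Switching by $S\in\sS_v$ preserves $\Lambda_{uv}$ and
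$X_K$, so the average on the left may be inserted freely. Switching by $S\in\sS_y$ maps $\C_{uv}\times\C_0$ injectively to
$\C_{uy}\times\C_{vy}$, and $\dist_K(v,y)\le\dist_{B\sd S}(v,y)$. Summing over $M$ gives
\begin{equation}
\Lambda_{uv}\bigl[(f(A)-f(A^{K(v)}))^2\bigr]\le9\sum_yD(u,y)\,k(v,y).
\label{oneflip}
\end{equation}

Let $A^*$ be the result of exchanging $A$ and $B$ on all closed clusters. Exchanges on different clusters commute and preserve
$\Lambda_{uw}$. On a discrete cube, the mean square difference between antipodal points is at most the sum of the mean square differences
in the coordinate directions~\cite{Enflo}, as one sees by expanding in characters. Hence
\begin{equation}
\Lambda_{uw}\bigl[(f(A)-f(A^*))^2\bigr]\le\sV(u,w):=\Lambda_{uw}\Bigl[\sum_{K\text{ closed}}(f(A)-f(A^K))^2\Bigr].
\label{cube}
\end{equation}

We next recall the backbone expansion~\cite{Aizenman,ABF}, which controls $k$. Order the edges of $G$. Given $A\in\C_{vw}$, start at $v$,
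inspect the not yet inspected edges at the current vertex in order until one in $A$ is found, and cross it. By parity this can be repeated
until $w$ is first reached. Let $\Gamma$ be the vertex set of the resulting trail, and $\Gamma^s$ the set of its first $s$ distinct
vertices, or all of them if there are fewer.

An initial segment $\gamma$ determines the set $\bar\gamma$ of edges inspected so far. Put
$r(\gamma)=x^{|\gamma|}Z(E\setminus\bar\gamma)/Z(E)$. If $\gamma$ ends at $y$, then by Griffiths' inequality the $A\in\C_{vw}$ whose trail
begins with $\gamma$ have total weight at most $r(\gamma)g(y,w)$. The sum of $r(\gamma)$ over segments which end on first reaching $y$ is
$g(v,y)$. Moreover $r(\gamma\gamma')=r(\gamma)r_{E\setminus\bar\gamma}(\gamma')$. It follows that the segments which make their first
visits to $y_1,\dots,y_j$ in this order, and then stop, have total weight at most $g(v,y_1)\cdots g(y_{j-1},y_j)$.

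Short trails can be compared with a higher temperature. For $s\ge1$ let $\beta_s=(1-1/2s)\beta$, with corresponding $x_s,r_s,g_s$. Then
$x/x_s\le1+1/s$. For $e=yy'$, the ratio $Z(E)/Z(E\setminus e)=1+x\,g_{E\setminus e}(y,y')$ increases with $\beta$, and the same is true
on subgraphs. Therefore
\begin{equation}
Z(E'')/Z(E')\text{ is nonincreasing in $\beta$ whenever }E''\subseteq E'\subseteq E.
\label{monotone}
\end{equation}
A segment visiting at most $s$ vertices has at most $ds$ edges, so it satisfies $r(\gamma)\le e^dr_s(\gamma)$.

Write $g^{*j}$ for the $j$th power of the matrix $g$. Since $1+\dist_B(v,w)\le|\Gamma|$, we obtain
\begin{equation}
\sum_{B\in\C_{vw}}\lambda(B)\bigl(1+\dist_B(v,w)\bigr)^j\le j!\,g^{*(j+1)}(v,w).
\label{moments}
\end{equation}
For the default $\psi$ this gives $k\lesssim g^{*2}\log n$, and similarly $k_s\lesssim g_s^{*2}\log n$. Next, let $q\ge0$ satisfy
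$\max_y\sum_zg_s(y,z)q(z)\le\theta$. On the torus, the $j$th moment of $\sum_{z\in\Gamma^s}q(z)$, summed over $w$, is at most
$e^dj!\,\theta^j\chi$. Markov's inequality for the exponential moment yields
\begin{equation}
\sum_w\lambda\Bigl\{A\in\C_{vw}:\sum_{z\in\Gamma^s}q(z)>2\theta t\Bigr\}\le2e^{d-t}\chi.
\label{tail}
\end{equation}
The same holds with $\Gamma$ and $g$ in place of $\Gamma^s$ and $g_s$.

These tools already prove Theorem~\ref{thm:box}. On the box, the infrared bound~\cite{FSS,Sokal} and Griffiths' inequality give
$g\lesssim\rho$. Let $f_0$ and $\var_0f$ be the mean and variance of $f$ under the probability measure $\lambda$ on $\C_0$. If $u=w$ then
$A^*=B$, so~\eqref{cube} gives $2\var_0f\le\sV(u,u)$. Write the sum over clusters as $\sum_v|K(v)|^{-1}$, and argue as
for~\eqref{oneflip} but with the constant weight $\psi\equiv|K(v)|$. The two factors $|K(v)|$ cancel, leaving
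$$
2\var_0f\le9\sum_{v,y}D(v,y)g(v,y)\lesssim D.
$$
For $u\ne w$, exchanging $A$ and $B$ on $K(w)$ maps $\C_{uw}\times\C_0$ to $\C_0\times\C_{uw}$. So~\eqref{oneflip} gives
$$
\sum_{A\in\C_{uw}}\lambda(A)(f(A)-f_0)^2\le2g(u,w)\var_0f+18\sum_yD(u,y)k(w,y),
$$
and this is trivial for $u=w$. Multiply by $\rho(u,w)$ and sum. We have $\rho^{*2}\lesssim L^2\rho$, and hence
$\sum_w\rho(u,w)k(w,y)\lesssim\rho(u,y)L^4\log n$. By~\eqref{dirichlet},
$$
\rel\lesssim N+L^4\log n.
$$
Finally $N\lesssim\sum_{u,w}\la u-w\ra^{4-2d}$, which is $O(nL)$, $O(n\log n)$ and $O(n)$ for $d=3$, $d=4$ and $d\ge5$ respectively. This
proves Theorem~\ref{thm:box}.

From now on $G$ is the torus, $d\ge5$ and $\rho\equiv1$, so that $N=n\chi$. We need some static estimates. For $\beta<\beta_c$, Liu, Panis
and Slade~\cite[Theorem 1.1 with (1.5), (1.6)]{LPS} give
\begin{equation}
g(u,w)\lesssim\la u-w\ra^{2-d}+\frac1{n(\beta_c-\beta)},\qquad\chi\lesssim\frac1{\beta_c-\beta}.
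\label{plateau}
\end{equation}
By the infrared bound~\cite{FSS}, for $\beta\ge\beta_c/4$ the eigenvalue of $g$ at a nonzero momentum $\mathbf{q}$ lies in
$[0,C|\mathbf{q}|^{-2}]$. Therefore
\begin{equation}
g^{*2}\lesssim1+\chi^2/n\quad(d\ge5),\qquad g^{*3}\lesssim\log n+\chi^3/n\quad(d\ge6).
\label{diagrams}
\end{equation}
The next lemma follows from~\eqref{plateau} except within $n^{-1/2}$ of $\beta_c$. There we use the extrapolation method of Aizenman and
Fern\'andez~\cite{AF}.

\begin{lemma}\label{lem:chi}
For $\beta\le\beta_c$ we have $\chi\lesssim\sqrt n$, and hence $g^{*2}\lesssim1$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large and, by monotonicity, that $\beta=\beta_c$. Let $m(\beta,H)$ be the magnetization per site when the Gibbs
weight is multiplied by $\exp(H\sum_v\sigma_v)$, $H>0$. By the GHS inequality~\cite{GHS}, $m$ is concave in $H$ and
$\partial_\beta m\le2d\,m\,\partial_Hm$. Let $\mathsf B=g^{*2}(0,0)$ be the zero-field bubble diagram. The Aizenman-Fern\'andez inequality
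for translation-invariant Ising ferromagnets~\cite{AF}, applied on the torus, gives
$$
-\partial_H^2m\ge c'\,(\partial_Hm)^4\tanh H\qquad\text{whenever }m\ge2\mathsf B\tanh H,
$$
where $c'>0$ depends only on $d$ and on upper bounds for $\beta$ and $\mathsf B$.

At $\beta'=\beta_c-n^{-1/2}$ we have $\mathsf B\lesssim1$, by~\eqref{plateau} and~\eqref{diagrams}. Suppose that $H\le1$ and
$m(\beta',H)\ge2\mathsf BH$. By concavity the inequality then applies throughout $(0,H]$, and two integrations give
$m(\beta',H)\lesssim H^{1/3}$. In all other cases this bound is immediate.

Now let $H=n^{-3/4}$ and $m_0=m(\beta_c,H)$. The level curve $m=m_0$ has slope at most $2dm_0$ in absolute value, so
$$
m_0\le m(\beta',H+2dm_0n^{-1/2})\lesssim(H+m_0n^{-1/2})^{1/3}.
$$
Thus $m_0\lesssim n^{-1/4}$. In zero field at $\beta_c$ we conclude that
$1+H^2n\chi/2\le\la\cosh(H\sum_v\sigma_v)\ra\le e^{Hnm_0}\lesssim1$.
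\end{proof}

We treat two regimes together. In each we choose a kernel $h\le1$, a number $k_*\ge1$ and an exponent $\zeta\in[0,1]$ such that
\begin{equation}
g\lesssim h,\qquad k\lesssim k_*h^\zeta,
\label{kernels}
\end{equation}
together with a cutoff $\ell$ on cluster sizes.
\begin{itemize}
\item[(I)] For $\beta\le\beta_c-L^{-2}$, take $h(u,w)=\la u-w\ra^{2-d}$ and $\ell=n$. Then~\eqref{plateau} gives $g\lesssim h$, so
$g^{*j}\lesssim\la u-w\ra^{2j-d}$ for $2j<d$. If $d=5,6$, take $k_*=\log n$ and $\zeta=(d-4)/(d-2)$. If $d\ge7$, use
$\psi(j)=5j^{5/4}$ instead of the default. By~\eqref{moments} and H\"older's inequality, $k\lesssim(g^{*2})^{3/4}(g^{*3})^{1/4}$, so we may
take $k_*=1$ and $\zeta=(d-9/2)/(d-2)$.
\item[(II)] For $d\ge6$ and any $\beta\le\beta_c$, take $h=g$, $k_*=\log n$, $\zeta=0$ and $\ell=\lceil n^{1/3}\rceil$. Here~\eqref{kernels}
follows from Lemma~\ref{lem:chi}.
\end{itemize}
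For a nonempty vertex set $K$, define the inverse capacities
$$
a(K):=\min_{\emptyset\ne U\subseteq K}\ \max_y\ \avg_{z\in U}h(y,z)\le1,\qquad b(K):=k_*\,a(K)^\zeta .
$$
Both are nonincreasing under inclusion.

Let $\sV=\sum_{u,w}\sV(u,w)$. To pass from $A$ to $B$, first exchange the closed clusters, and then exchange $K(w)$ if $u\ne w$.
By~\eqref{oneflip} and~\eqref{cube},
\begin{equation}
N\var_\pi f\le\sum_{u,w}\Lambda_{uw}\bigl[(f(A)-f(B))^2\bigr]\lesssim\sV+nk_*D.
\label{variance}
\end{equation}

It remains to control $\sV$. A \emph{pattern} $\alpha=(K,I,F)$ consists of a nonempty vertex set $K$ and two even edge sets $I,F$ inside
$K$. Let $\bar K$ be $K$ together with its neighbours. For $R\in\worm$ which \emph{avoids} $K$, meaning that no edge of $R$ has an endpoint
in $K$, put
$$
\phi_\alpha(R):=f(R\cup I)-f(R\cup F).
$$
Consider the pair configurations with $B\in\C_0$ in which $K$ is a cluster, $A=R\cup I$, and $B$ equals $F$ on $K$. By~\eqref{Lambda},
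their total weight is $\omega_\alpha\lambda(R)$, where $\omega_\alpha$ does not depend on $R$ and is symmetric in $I$ and $F$. With $R$
always avoiding $K$, define
$$
\mu_\alpha(y):=\sum_u\sum_{R\in\C_{uy}}\lambda(R)\phi_\alpha(R)^2,\qquad
\delta_\alpha(y):=\sum_u\sum_{R\in\C_{uy}}\lambda(R)|\nabla\phi_\alpha|^2(y,R)\quad(y\notin\bar K),
$$
and
$$
\|\phi_\alpha\|^2:=\sum_{y\in V}\mu_\alpha(y),\qquad\mu_\alpha:=\sum_{y\in\bar K}\mu_\alpha(y),\qquad
\delta_\alpha:=\sum_{y\notin\bar K}\delta_\alpha(y).
$$
Then $\sV=\sum_\alpha\omega_\alpha\|\phi_\alpha\|^2$. The next three lemmas say that the head finds $K$ quickly, that $\phi_\alpha$ evolves
like an observable until it does, and that the head can then flip $K$ cheaply.

\begin{lemma}\label{lem:hit}
$\|\phi_\alpha\|^2\lesssim n\,[\,a(K)\mu_\alpha+b(K)\delta_\alpha\,]$.
\end{lemma}
\begin{proof}
We drop the index $\alpha$, and first retract the worm. Take a pair configuration $(R,B,M)$ on $G$, with $R\in\C_{uw}$ avoiding $K$ and
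$B\in\C_0$. Choose a geodesic from $w$ to $u$ in $M$, depending only on $(M,u,w)$. Switch its edges one at a time, stopping as soon as the
head lies in $\bar K\cup\{u\}$. When the head is at $y$, the pair $(R_y,B_y)$ lies in $\C_{uy}\times\C_{wy}$, the set $R_y$ still avoids
$K$, and $\dist_M(w,y)\le\dist_{B_y}(w,y)$. If the head stops at $y_*$, Cauchy-Schwarz gives
$$
\phi(R)^2\le2\phi(R_{y_*})^2+2\sum_{y\text{ before }y_*}\psi\bigl(1+\dist_{B_y}(w,y)\bigr)|\nabla\phi|^2(y,R_y).
$$
For fixed $u,w,y$, the map $(R,B,M)\mapsto(R_y,B_y,M)$ is injective and preserves $\Lambda$. Summing over configurations and over $u,w$
yields
\begin{equation}
\|\phi\|^2\le2\chi\mu+2\bar k\delta+2n\chi\mu_0,
\label{retract}
\end{equation}
where $\bar k=\sum_wk(w,y)$, and $\mu_0=\sum\lambda(R)\phi(R)^2$ is summed over $R\in\C_0$ avoiding $K$.

We now grow a worm towards a target $z\in K$. Take $R\in\C_0$ avoiding $K$, and $B\in\C_{uz}$. Switch along a geodesic from $u$ to $z$ in
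$M$, stopping as soon as the head lies in $\bar K$. At $y$ the pair lies in $\C_{uy}\times\C_{yz}$. Apply Cauchy-Schwarz with weights
$\psi(1+\dist_M(y,z))$, and sum over configurations and over $u$. This gives
$$
\chi\mu_0\le2\sum_{y\in\bar K}g(y,z)\mu(y)+2\sum_{y\notin\bar K}k(y,z)\delta(y).
$$
Average over $z$ in a set $U$ attaining $a(K)$. By~\eqref{kernels} and Jensen's inequality, the averages of $g(y,z)$ and $k(y,z)$ are
$O(a(K))$ and $O(b(K))$, uniformly in $y$. Averaging these two bounds over $y$ also shows that $\chi\lesssim n\,a(K)$ and
$\bar k\lesssim n\,b(K)$. Substituting into~\eqref{retract} completes the proof.
\end{proof}

\begin{lemma}\label{lem:commute}
Let $f_t=e^{-t(I-P)}f$, and evaluate all quantities at $f_t$. There are $q_\alpha\ge0$ with $\sum_\alpha\omega_\alpha q_\alpha\lesssim D$
such that
$$
\frac{d}{dt}\|\phi_\alpha\|^2\le-c\,\delta_\alpha+C\sqrt{\mu_\alpha q_\alpha}.
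$$
\end{lemma}
\begin{proof}
With $(u,w)$ ranging over the pairs for which $A\in\C_{uw}$, Alg.~\ref{alg} gives
$$
-\sum_{(u,w)}\frac{d}{dt}f_t(A)=\frac1{4d}\sum_{(u,w)}\sum_{e\ni w}x^{\mathbf 1(e\notin A)}[f_t(A)-f_t(A\sd e)].
$$
The sets $R$, $R\cup I$ and $R\cup F$ have the same odd vertices. Subtract the identity for $R\cup F$ from that for $R\cup I$, multiply by
$\lambda(R)\phi_\alpha(R)$, and sum over $R$. The left side becomes $-\frac12\frac{d}{dt}\|\phi_\alpha\|^2$.

If $e$ has no endpoint in $K$, its rate is the same in both identities, and $R\sd e$ avoids $K$. By detailed balance these edges contribute
$$
\frac1{8d}\sum_{u,w,R,e}\lambda(R)\,x^{\mathbf 1(e\notin R)}[\phi_\alpha(R)-\phi_\alpha(R\sd e)]^2\ge\frac{x}{8d}\,\delta_\alpha .
$$
All other terms have $w\in\bar K$. By Cauchy-Schwarz their total is $O(\sqrt{\mu_\alpha q_\alpha})$, where
$$
q_\alpha:=\sum_u\sum_{w\in\bar K}\sum_{R\in\C_{uw}}\lambda(R)\bigl[|\nabla f_t|^2(w,R\cup I)+|\nabla f_t|^2(w,R\cup F)\bigr].
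$$
At most $2d+1$ clusters satisfy $w\in\bar K$, so $\sum_\alpha\omega_\alpha q_\alpha\le2(2d+1)D$.
\end{proof}

Given $A\in\C_{uy}$, list the edges of $A$ whose removal separates $y$ from $u$, in order from $y$. Let $v_1,v_2,\dots$ be their endpoints
on the side of $y$. These vertices are distinct, and lie on the trail $\Gamma$ of $A$ started at $y$.

\begin{lemma}\label{lem:boundary}
Let $\vartheta$ be a function on nonempty vertex sets which is nonincreasing under inclusion, with $0\le\vartheta\le\vartheta_*$. For any
$s\le n$,
$$
\sum_{\alpha:\,|K|\le s}\omega_\alpha\vartheta(K)\mu_\alpha\lesssim\sum_{u,y}\sum_{A\in\C_{uy}}\lambda(A)|\nabla f|^2(y,A)\,W_{\vartheta,s},
\qquad
W_{\vartheta,s}:=\vartheta_*k_*+\sum_{j:\,v_j\in\Gamma^s}\vartheta(\{v_1,\dots,v_j\})\,k_s(v_j,y).
$$
\end{lemma}
\begin{proof}
The left side equals $\sum_{u,w}\Lambda_{uw}[\sum_K\vartheta(K)(f(A)-f(A^K))^2]$, where $K$ ranges over closed clusters with $|K|\le s$ and
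$w\in\bar K$. If $w\in K$ then $u=w$, and by~\eqref{oneflip} these terms contribute $O(\vartheta_*k_*D)$.

Otherwise $u,w\notin K$, and there is an edge $e=wv\notin M$ with $v\in K$. We sum over all such edges. Moving the head across $e$ gives
$$
(f(A)-f(A^K))^2\le3|\nabla f|^2(w,A)+3|\nabla f|^2(w,A^K)+3\bigl(f(A\cup e)-f(A^K\cup e)\bigr)^2 .
$$
The first two terms contribute $O(\vartheta_*D)$. To the third we apply Lemma~\ref{lem:flip}, with $A\cup e\in\C_{uv}$ and $X=X_K$, and
switch as in~\eqref{oneflip}. The result is a sum of terms
$$
\Lambda(A'\setminus e,B',M)\,\vartheta(K)\,\psi\bigl(1+\dist_{B'}(v,y)\bigr)\,|\nabla f|^2(y,A'),
$$
where $y\in K$, $A'=(A\sd S)\cup e\in\C_{uy}$ and $B'=B\sd S\in\C_{vy}$. Each choice of $(u,y,A',B',M)$ and of the oriented edge $e$ occurs
at most once.

The edge $e$ is the only edge of $A'$ leaving $K$, so it separates $y$ from $u$. Thus it is the $j$th separating edge of $A'$ for some $j$,
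with $v=v_j$ and $v_1,\dots,v_j\in K$. In particular $\vartheta(K)\le\vartheta(\{v_1,\dots,v_j\})$. The trail of $A'$ from $y$ stays in $K$
until it crosses $e$, so $v_j\in\Gamma^s$. The component of $v$ in $B'$ also lies in $K$, and so has at most $s$ vertices. The sum of
$\Lambda$ over $M$ is at most $x^{-1}\lambda(A')\lambda(B')$, and the sum over $B'$ then produces $k_s(v_j,y)$.
\end{proof}

We now combine the three lemmas. Let $\Psi=\sum_{\alpha:|K|\le\ell}\omega_\alpha b(K)\|\phi_\alpha\|^2$, evaluated at $f_t$. Apply
Lemma~\ref{lem:commute} with $2b\sqrt{\mu q}\le b^2\mu+q$, and then Lemma~\ref{lem:hit}. This gives
\begin{equation}
\frac{d\Psi}{dt}\le-\frac cn\,\sV+C\sR,\qquad
\sR:=D+\sum_\alpha\omega_\alpha a(K)\mu_\alpha+\sum_{|K|\le\ell}\omega_\alpha b(K)^2\mu_\alpha+k_*\sum_{|K|>\ell}\omega_\alpha\delta_\alpha .
\label{ode}
\end{equation}
Suppose that for some $Q\ge k_*$ and $\epsilon\ge0$, every $f$ satisfies
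\begin{equation}
\sR\lesssim QD+\epsilon N\|f\|_\infty^2 .
\label{hyp}
\end{equation}
Set $\Phi=\Psi+C_1QN\var_\pi f_t$. By~\eqref{dirichlet}, the derivative of $N\var_\pi f_t$ is at most $-cD$. So for $C_1$ large enough,
$$
\frac{d\Phi}{dt}\le-c\,(\sV/n+QD)+C\epsilon N\|f\|_\infty^2 .
$$
On the other hand, $\Psi\le k_*\sV$ and~\eqref{variance} give $\Phi\lesssim nQ\,(\sV/n+QD)$. There are at most $n$ clusters, so
$\Phi(0)\lesssim nQN\|f\|_\infty^2$. Gr\"onwall's inequality now yields
\begin{equation}
\var_\pi f_t\lesssim n\,\bigl(e^{-ct/nQ}+\epsilon\bigr)\,\|f\|_\infty^2 .
\label{decay}
\end{equation}

If $\epsilon=0$, we take $f$ to be an eigenfunction and let $t\to\infty$, obtaining $\rel\lesssim nQ$. If $\epsilon=n^{-2p-10}$, we take
$f$ as in Theorem~\ref{thm:int}, with mean zero and variance one. Then $\var_\pi f_t\lesssim n^{-9}$ for some integer
$t\lesssim nQ\log n$. The spectrum of $P$ lies in $[0,1]$, and $\rel=O(n^5)$ by~\cite{CGHT2}. Hence
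$$
\tint(f)\le2t+\sum_{j\ge2t}\la f,P^jf\ra_\pi\le2t+\rel\var_\pi f_t\lesssim nQ\log n .
$$
It therefore suffices to verify~\eqref{hyp}. For Theorem~\ref{thm:rel} we need $\epsilon=0$, with $Q=\log^4n$ if $d=6$ and $Q=1$ if
$d\ge7$. For Theorem~\ref{thm:int} we need $\epsilon=n^{-2p-10}$ and $Q=\log^5n$.

Consider first regime (I). The last term of $\sR$ is absent, so by Lemma~\ref{lem:boundary} we need only bound $W_{a+b^2,n}$. Let $h_j$ be
a nonincreasing sequence which bounds, up to a constant, both $a(\{v_1,\dots,v_j\})$ and the $j$th largest of the numbers $h(v_i,y)$.
By~\eqref{kernels} and the rearrangement inequality,
\begin{equation}
W_{a+b^2,n}\lesssim k_*^3\Bigl[1+\sum_{j\le n}\bigl(h_j^{1+\zeta}+h_j^{3\zeta}\bigr)\Bigr].
\label{W}
\end{equation}
As the $v_i$ are distinct, we can always take $h_j=j^{-(d-2)/d}$. For $d\ge7$, both summands are then at most $j^{-15/14}$, so
$W_{a+b^2,n}\lesssim1$. For $d=6$ both equal $1/j$, so $W_{a+b^2,n}\lesssim\log^4n$. This proves Theorem~\ref{thm:rel}.

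For Theorem~\ref{thm:int} we may discard rare configurations. Call a set of triples $(u,y,A)$, or of pair configurations,
\emph{negligible} if its total weight, summed over tails and heads, is $O(Nn^{-2p-12})$. The weights $W$ used below are always
$O(n\log^3n)$, and $|\nabla f|^2\lesssim\|f\|_\infty^2$. So the error term in~\eqref{hyp} absorbs negligible sets.

In both regimes, $\max_{y,y'}\sum_zg(y,z)h(z,y')\lesssim1$. By~\eqref{tail} and a union bound over $y'$, outside a negligible set we have
$\sum_{z\in\Gamma}h(z,y')\lesssim\log n$ for every $y'$. We can then take
\begin{equation}
h_j=\min(1,j^{-1}\log n).
\label{regular}
\end{equation}
For $d=5$ in regime (I) we have $\zeta=1/3$, so~\eqref{W} is $O(\log^5n)$. This proves Theorem~\ref{thm:int} for $d=5$.

It remains to treat regime (II), where we bound the three sums in $\sR$ separately. For the first, \eqref{regular} and $k\lesssim\log n$
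give $W_{a,n}\lesssim\log^3n$ outside a negligible set.

For the second, note that $\beta_c-\beta_s\ge\beta_c/4s$. Hence~\eqref{plateau} and~\eqref{diagrams} give
\begin{equation}
g_s^{*3}\lesssim\log n+s^3/n.
\label{triangle}
\end{equation}
We may therefore apply~\eqref{tail} with $s=\ell$, $q=g_\ell^{*2}(\cdot,y)$ and $\theta=C\log n$. Since $b\equiv\log n$, outside a
negligible set
$$
W_{b^2,\ell}\lesssim\log^3n\,\Bigl[1+\sum_{z\in\Gamma^\ell}g_\ell^{*2}(z,y)\Bigr]\lesssim\log^5n .
$$

For the third, let $J\le n$ be the number of closed clusters with more than $\ell$ vertices. Bounding $\nabla\phi_\alpha$ by the two
gradients of $f$ gives
$$
\sum_{|K|>\ell}\omega_\alpha\delta_\alpha\le4\sum_{u,w}\Lambda_{uw}\bigl[J\,|\nabla f|^2(w,A)\bigr].
$$
It thus suffices to show that $J\lesssim\log n$ outside a negligible set.

Let $\PP$ be the probability measure given by $\Lambda$ on pairs $A,B\in\C_0$, on an arbitrary subgraph $G'$ of $G$. Let $g'$ be the
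two-point function of $G'$. Conditionally on one cluster, the rest is again such a pair on the remaining graph. Let $g''$ be the two-point
function of $G'\setminus K(v)$, set to zero if either argument lies in $K(v)$. Switching along a path from $y$ to $z$ shows that these
vertices are connected with probability $g'(y,z)^2$. Likewise, the pairs in $\C_{yz}\times\C_0$ with $y\in K(v)$ have weight
$g'(y,v)g'(v,z)$, while those with $y\notin K(v)$ have weight $\EE\,g''(y,z)$. Since $g''\le g'\le g$,
$$
\PP\bigl(y,z\in K(v)\bigr)=\EE\bigl[g'(y,z)^2-g''(y,z)^2\bigr]\le2g'(y,z)\,\EE\bigl[g'(y,z)-g''(y,z)\bigr]\le2g(y,z)g(y,v)g(v,z).
$$
At inverse temperature $\beta_s$, this and~\eqref{triangle} give $\EE\sum_K|K|^3\lesssim n\log n+s^3$.

By~\eqref{Lambda} and~\eqref{monotone}, the probability that a given set $K$ is a cluster at $\beta$ is at most $e^{2d|K|/s}$ times its
value at $\beta_s$. So at $\beta$, the expected number of clusters with $s<|K|\le2s$ is $O(1+ns^{-3}\log n)$. Summing over
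$s=\ell,2\ell,4\ell,\dots$ up to $n$ gives $\EE J\le J_0=C\log n$, uniformly in $G'$.

Conditioning on clusters one at a time, the $j$th factorial moment of $J$ is at most $J_0^j$. Hence $\PP(J\ge j)\le J_0^j/j!$. The same
bound holds under $\Lambda_{uw}/g(u,w)$ for $u\ne w$, by conditioning on $K(w)$. Taking $j$ to be a large multiple of $\log n$ shows that
$\{J\ge j\}$ is negligible. This verifies~\eqref{hyp} with $Q=\log^5n$, and completes the proof of Theorem~\ref{thm:int}.

We end with two remarks. The first concerns convergence to stationarity. Since $\log(1/\min\pi)=O(n)$, the bounds of
Theorems~\ref{thm:rel} and~\ref{thm:box} give worst-case mixing times at the cost of one further factor of $n$. In the setting of
Theorem~\ref{thm:int}, applying~\eqref{decay} to the initial density shows that a chain started from a distribution bounded by $n^p\pi$
is within $1/n$ of $\pi$ in total variation after $O(n\log^6n)$ steps.

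The second concerns the unweighted algorithm in the cases not covered. We have not shown that its spectral gap at $\beta_c$ is
$n^{-1+o(1)}$, since Theorem~\ref{thm:int} does not exclude slow modes concentrated on superpolynomially rare configurations. Nor have we
treated $d=5$ within $L^{-2}$ of $\beta_c$, or $d\le4$. One obstacle in low dimensions is the term $b(K)^2\mu_\alpha$ in~\eqref{ode},
which charges for every contact between the head and a large cluster. A sharper treatment of these contacts seems a natural next step
towards the three-dimensional question of~\cite{CGHT1}.

\end{document}
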